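# Flatness of a Submersible in an Ideal Fluid: Four Actuators Suffice, and Three Fixed Actuators Almost Never Do

Claude

*Autonomous unpublished manuscript*

**Abstract.** Added mass couples the rotation and translation of a submerged rigid body. We ask how many body-fixed actuators are needed to make such a body differentially flat. Three torques and one thrust suffice for every inertia. The flat output is explicit and is valid wherever a nonzero polynomial in the angular velocity and its derivatives does not vanish. Conversely, for each fixed layout of at most three actuators and almost every inertia, there is no flat output of any order, even locally. Both results persist under buoyancy and linear drag, the second provided some actuator exerts a force.

## 1 Introduction

Planning and tracking are simplest for systems that are differentially flat, meaning that their trajectories can be written without integration in terms of freely chosen outputs (Fliess et al., 1995). Such systems can be linearised exactly by dynamic feedback. A multirotor is flat with three torques and one thrust (Mellinger and Kumar, 2011), but the usual proof needs a scalar translational inertia that is decoupled from rotation. Added mass removes both properties. Hampsey et al. (2026) identify this coupling as the obstacle to cascade design for submersibles. They use six actuators instead, and construct a Hamiltonian error system with a time-varying inertia. This raises the question of how much actuation the coupling really costs.

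General constructions for mechanical systems look for flat outputs that depend only on the configuration (Rathinam and Murray, 1998; Welde et al., 2022). Work on surface vessels has gone beyond such outputs. The underactuated ship has often been treated as non-flat (Sira-Ramírez and Agrawal, 2004). However, De Doná et al. (2015) proved that a planar velocity-controlled model is flat, and Klotz and Vassiliou (2026) established flatness of a generic underactuated surface vessel. See also Example 7.15 of arXiv:2612.43368. Lefeber et al. (2003) designed a cascaded tracking control for a turning ship.

Lower bounds are harder, because flat outputs of every differential order must be excluded. The standard tool is the ruled manifold criterion of Sluis (1993) and Rouchon (1994), which descends from Hilbert (1912). For a submersible, it asks only for a decoupling vector field in the sense of Bullo and Lynch (2001), and the usual torpedo layout has such fields. Avanessoff and Pomet (2007) continued Hilbert's analysis for two-input systems that pass the criterion, and obtained lower bounds on the order of a parametrisation.

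In this paper, we show that four is the least number of actuators in a fixed layout that makes the ideal-fluid submersible flat for a set of inertias of positive measure. Notation and the model are given in §2 and §3. In §4, we construct a flat output for three torques and one thrust, valid for every inertia away from an explicit singular set. In §5, it yields an almost-global cascaded tracking control for references with bounded rates that stay away from that set. The main result is the lower bound of §6, which covers each layout of at most three actuators for almost every inertia. Its proof extracts a second necessary condition, an overdetermined linear differential equation along a screw motion, and shows that the equation has no admissible solution. In §7, the same method gives explicit sufficient conditions for non-flatness of a torpedo with diagonal inertia. The limits of the results are discussed in §8.

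## 2 Preliminaries

We identify twists $U=(\omega,v)\in\mathfrak{se}(3)$ and momenta or wrenches $P=(\pi,p)\in\mathfrak{se}(3)^*$ with vectors in $\mathbb R^6$, paired by $\langle P,U\rangle=P^\top U$. The components of a twist $\xi$ are written $(\xi_\omega,\xi_v)$. One has
$$
[\xi,\eta]=(\xi_\omega\times\eta_\omega,\ \xi_\omega\times\eta_v-\eta_\omega\times\xi_v),\qquad
\operatorname{ad}^*_UP=(\pi\times\omega+p\times v,\ p\times\omega), \tag{1}
$$
so that $\langle\operatorname{ad}^*_UP,\eta\rangle=\langle P,[U,\eta]\rangle$. The matrix of $u\mapsto\omega\times u$ is $\omega^\times$. The maps $\wedge$ and $\vee$ convert between vectors and Lie algebra matrices.

Call $\xi$ a *proper screw* if $\xi_\omega^\top\xi_v\ne0$. After a change of origin, such a twist is $(n,hn)$ with $h\neq0$, and
$$
\operatorname{ad}_\xi=\begin{pmatrix}n^\times&0\\hn^\times&n^\times\end{pmatrix}.
$$
Hence the map induced by $-\operatorname{ad}_\xi$ on $\mathbb R^6/\mathbb R\xi$ has a simple eigenvalue $0$, and one Jordan block of size two for each of the eigenvalues $\pm i|\xi_\omega|$. We write $t_0$ for a real eigenvector with eigenvalue $0$, and $t_+$ for an eigenvector with eigenvalue $i|\xi_\omega|$.

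We use the standard dimension count for semialgebraic maps (Bochnak et al., 1998). If all nonempty fibres have dimension at most $k$, the dimension of the domain exceeds that of the image by at most $k$. The same statement holds with "at least" in both places.

## 3 Dynamical Model for the Submersible

Let $Q=(R,x)\in\mathbf{SE}(3)$ be the pose, $U$ the body velocity and $P=\mathbb IU$ the momentum. The inertia
$$
\mathbb I=\begin{pmatrix}J&D\\D^\top&M\end{pmatrix}
$$
ranges over the 21-dimensional cone of symmetric positive-definite matrices. A *layout* is a subspace $\mathcal B\subset\mathbb R^6$ of available body-frame wrenches. Its dimension is the number of independent actuators. The dynamics are
$$
\dot Q=QU^\wedge,\qquad \dot P=\operatorname{ad}^*_UP-\Delta U+G(R)+F,\qquad F\in\mathcal B. \tag{2}
$$
Here $\Delta$ is any constant matrix, modelling linear drag. The function $G$ is any smooth wrench, modelling weight and buoyancy with possibly distinct centres. The *ideal model* has $\Delta=0$ and $G=0$. With $\mathcal B=\mathbb R^6$, it is the model of Hampsey et al. (2026).

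Let $\mathcal N$ be the space of twists annihilated by $\mathcal B$. A smooth curve $Q$ is a trajectory exactly when
$$
\bigl(\mathbb I\dot U-\operatorname{ad}^*_U\mathbb IU+\Delta U-G(R)\bigr)\big|_{\mathcal N}=0. \tag{3}
$$

A *parametrisation* is a smooth map $\phi$ from an open subset of some $(\mathbb R^l)^{K+1}$ to $\mathbf{SE}(3)$ with two properties:

- For every smooth curve $y$ whose jet lies in that subset, $Q=\phi(y,\dot y,\dots,y^{(K)})$ is a trajectory.
- The states $(Q,U)$ obtained in this way form a set of positive measure.

The system is *flat* on a nonempty open set of jets of trajectories if it has local parametrisations there whose inverses have the form $y=y(Q,U,\dots,U^{(r)})$. The function $y$ is a *flat output*. A system without a parametrisation is therefore nowhere flat.

## 4 Flat Output and Cascade Dynamics

Suppose that $F=(\tau,fb)$, where $\tau\in\mathbb R^3$ and $f\in\mathbb R$ are inputs and $b\ne0$ is fixed. The construction is suggested by the error coordinates of Hampsey et al. (2026). In the ideal model, if the attitude equals a desired attitude $R_d(t)$, their errors $x_E=x-x_d$ and $p_E=R_d(p-p_d)$ satisfy
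$$
\dot x_E=(R_dMR_d^\top)^{-1}p_E,\qquad \dot p_E=(f-f_d)R_db .
$$
This system is linear, and its time variation can make one thrust enough to control it. The device of prescribing some unknowns so that the rest enter linearly is known (see Avanessoff and Pomet, 2007, Example 2.4). We combine it with the companion form of Silverman (1966).

For the general model, put $X=(R^\top x,p)$ and let $\Delta_v$ be the lower right $3\times3$ block of $\Delta$. Since $v=M^{-1}(p-D^\top\omega)$, the translational part of (2) is
$$
\dot X=\mathsf A(\omega)X+\mathsf Bf+w(R,\omega),\qquad
\mathsf A(\omega)=\begin{pmatrix}-\omega^\times&M^{-1}\\0&-\omega^\times-\Delta_vM^{-1}\end{pmatrix},\quad
\mathsf B=\begin{pmatrix}0\\b\end{pmatrix}, \tag{4}
$$
for a smooth function $w$. Define $\mathsf B_0=\mathsf B$ and $\mathsf B_{j+1}=\mathsf A\mathsf B_j-\dot{\mathsf B}_j$, and set
$$
\delta=\det(\mathsf B_0,\dots,\mathsf B_5),\qquad z=\lambda_0X:=\det(\mathsf B_0,\dots,\mathsf B_4,X). \tag{5}
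$$

**Theorem 4.1.** *For every $\mathbb I$, $\Delta$, $G$ and $b\neq0$, the function $\delta$ is a nonzero polynomial in $\omega,\dots,\omega^{(4)}$. The submersible with layout $\mathbb R^3\times\mathbb Rb$ is flat on the open dense set $\delta\ne0$, with flat output $(R,z)$. If $\Delta=0$ and $\omega$ is constant, then $\delta\ne0$ exactly when $\omega^\top b\ne0$ and $\omega\times b\ne0$.*

*Proof.* For constant $\omega$, $\delta$ is the Kalman determinant of $(\mathsf A,\mathsf B)$. Take $\Delta=0$, and let $(u_1^*,u_2^*)$ be a left eigenvector of $\mathsf A$ with eigenvalue $\nu$. Then
$$
-u_1^*\omega^\times=\nu u_1^*,\qquad u_1^*M^{-1}-u_2^*\omega^\times=\nu u_2^* .
$$
The matrix $\omega^\times$ is normal, so $-\omega^\times u_1=\nu u_1$. Multiplying the second equation by $u_1$ gives $u_1^*M^{-1}u_1=0$. Thus the left eigenvectors are exactly the $(0,u_2^*)$ with $u_2$ an eigenvector of $\omega^\times$. The Hautus test now gives the last assertion.

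For general drag and $\kappa>0$, conjugation by $\operatorname{diag}(\kappa I,I)$ fixes $\mathsf B$. It turns $\mathsf A(\kappa\omega)$ into $\kappa$ times the matrix $\mathsf A(\omega)$ with drag $\Delta_v/\kappa$. If $\omega^\top b\neq0$ and $\omega\times b\neq0$, the pair is therefore controllable for large $\kappa$. Hence $\delta\not\equiv0$.

Define row vectors $\lambda_{i+1}=\lambda_i\mathsf A+\dot\lambda_i$. Then
$$
\tfrac{\mathrm d}{\mathrm dt}(\lambda_i\mathsf B_j)=\lambda_{i+1}\mathsf B_j-\lambda_i\mathsf B_{j+1}.
$$
By induction on $i$, $\lambda_i\mathsf B_j$ equals $0$ for $i+j\le4$ and $\delta$ for $i+j=5$. Where $\delta\neq0$, the matrix $\Lambda$ with rows $\lambda_0,\dots,\lambda_5$ therefore has determinant $\pm\delta^5$. Set $w_0=0$ and $w_{i+1}=\dot w_i+\lambda_iw$. Equation (4) gives
$$
z^{(i)}=\lambda_iX+w_i\quad(0\le i\le5),\qquad z^{(6)}=\lambda_6X+w_6+\delta f. \tag{6}
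$$
These equations determine $X$ and $f$ from finitely many derivatives of $(R,z)$.

Conversely, take any smooth $(R,z)$ with $\delta\ne0$ and define $X$ and $f$ by (6). Differentiating the first six equations gives $\Lambda(\dot X-\mathsf AX-\mathsf Bf-w)=0$, so (4) holds. The remaining rows of (2) define $\tau$. ∎

Any larger layout is flat as well. The additional force components enter $w$ and are appended to the output.

## 5 Tracking Control

We keep the layout of §4. The upper left block of $\mathbb I^{-1}$ is invertible, so for any state and any $f$ there is a unique $\tau$ that assigns a given value to $\dot\omega$. After this feedback, the attitude drives (4) in cascade.

**Theorem 5.1.** *Let $(Q_d,U_d)$ be a trajectory on $[0,\infty)$ with thrust $f_d$. Suppose that $v_d$ and $\omega_d,\dots,\omega_d^{(9)}$ are bounded, and that $|\delta|$ is bounded away from zero along it. Let $k>0$, let $K_R$ be symmetric positive definite with distinct eigenvalues, and let $s^6+\sum_{i=0}^5k_is^i$ be Hurwitz. Put*
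$$
R_E=RR_d^\top,\qquad X_E=\bigl(R^\top(x-x_d),\ p-p_d\bigr),
$$
*and choose the inputs so that*
$$
\begin{aligned}
\dot\omega&=\dot\omega_d-\omega_d\times\omega-k(\omega-\omega_d)-\tfrac12R_d^\top(K_RR_E-R_E^\top K_R)^\vee,\\
f&=f_d-\delta^{-1}\Bigl(\lambda_6+\sum_{i=0}^5k_i\lambda_i\Bigr)X_E,
\end{aligned}
$$
*where $\delta$ and the $\lambda_i$ are evaluated on the reference. Then, from almost every initial state, $R-R_d$, $x-x_d$ and $U-U_d$ converge to zero exponentially.*

*Proof.* With $\omega_E=R_d(\omega-\omega_d)$, one has
$$
\dot R_E=R_E\omega_E^\times,\qquad \dot\omega_E=-k\omega_E-\tfrac12(K_RR_E-R_E^\top K_R)^\vee .
$$
This is an autonomous, strictly damped mechanical system on $\mathbf{SO}(3)$. Its potential $\frac12\operatorname{tr}(K_R(I-R_E))$ is a Morse function whose only local minimum is $I$. Almost every solution of such a system converges to rest at that minimum (Koditschek, 1989). The linearisation there is Hurwitz, so $\varepsilon=\|R-R_d\|+|\omega-\omega_d|$ decays exponentially along these solutions.

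Subtracting the reference equations and using the bounds on $U_d$ gives
$$
\dot X_E=\mathsf A(\omega_d)X_E+\mathsf B(f-f_d)+O\bigl(\varepsilon(1+|X_E|)\bigr).
$$
Both $\Lambda$ and $\Lambda^{-1}$ are bounded along the reference. Hence $Z=\Lambda X_E$ satisfies $\dot Z=HZ+O(\varepsilon(1+|Z|))$, where $H$ is the Hurwitz companion matrix of the $k_i$. The growth is linear, so solutions exist for all time. A quadratic Lyapunov function for $H$ shows that $Z\to0$ exponentially, and the claim follows. ∎

**Remark 5.2.** Position enters the control only through $x-x_d$. No lever arm about an inertial origin appears, and $x_d$ may be unbounded. In the ideal model, examples are the screw motions with constant $\omega$ oblique to $b$ and constant $p$ parallel to $\omega$.

## 6 Obstructions to Flatness

A nonzero twist $\xi$ is *decoupling* if $\mathbb I\xi\in\mathcal B$ and $\operatorname{ad}^*_\xi\mathbb I\xi\in\mathcal B$. For such a twist, let $A$ be the map induced by $-\operatorname{ad}_\xi$ on $\mathfrak m=\mathbb R^6/\mathbb R\xi$, and define
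$$
\alpha W=(\mathbb IW)|_{\mathcal N},\qquad
\beta W=-\bigl(\mathbb I[\xi,W]+\operatorname{ad}^*_\xi\mathbb IW+\operatorname{ad}^*_W\mathbb I\xi\bigr)\big|_{\mathcal N},\qquad
d=(\Delta\xi)|_{\mathcal N}.
$$
Both $\alpha$ and $\beta$ vanish on $\xi$, so they are linear maps $\mathfrak m\to\mathcal N^*$. Call $W_0\in\mathfrak m$ *admissible* if there are $W_1\in\mathfrak m$ and a smooth real function $\mu(\sigma)$, defined near $0$, such that
$$
\mu'\,\alpha e^{\sigma A}W_1+\beta e^{\sigma A}(W_0+\mu W_1)+d=0,\qquad \mu(0)=0,\quad\mu'(0)\ne0. \tag{7}
$$

**Lemma 6.1.** *Suppose that the decoupling twists lie on finitely many lines. If (2) has a parametrisation, then there is a decoupling twist whose admissible set has nonempty interior.*

*Proof.* Regard $Q$, $U$ and $\dot U$ as functions of the independent variables $y,\dots,y^{(K+2)}$, with a dot denoting the total derivative. Then (3) is an identity. By Sard's theorem, there is an open box of these variables on which $(Q,U)$ is a submersion.

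Choose a component $y_i$ on which $Q$ depends in this box, directly or through its derivatives. Let $s=y_i^{(k)}$ be the highest derivative of that component that occurs. Shrink the box so that $\chi=(Q^{-1}\partial_sQ)^\vee$ is nowhere zero. Then $U=\dot s\chi+U_0$, where $\chi$ and $U_0$ do not depend on $\dot s$ or $\ddot s$.

The left side of (3) is a polynomial in $\dot s$ and $\ddot s$. The coefficients of $\ddot s$ and $\dot s^2$ give
$$
(\mathbb I\chi)|_{\mathcal N}=0,\qquad(\mathbb I\,\partial_s\chi-\operatorname{ad}^*_\chi\mathbb I\chi)|_{\mathcal N}=0 .
$$
Differentiating the first identity in $s$ and using the second shows that $\chi$ is decoupling. This much is the ruled manifold criterion. By continuity and the finiteness assumption, $\chi=\theta\xi$ for a constant decoupling twist $\xi$ and a nowhere vanishing function $\theta$.

Fix any base point in the box, with $s=s_0$. Let $C$ be the function obtained from $Q$ by freezing $s$ at $s_0$. Then
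$$
Q=C\exp(\sigma\xi^\wedge),\qquad\sigma=\int_{s_0}^s\theta\,\mathrm ds .
$$
Since $C$ does not depend on $s$, its velocity $W=(C^{-1}\dot C)^\vee$ is affine in $s$ and independent of $\dot s$. Write $W=W_0+(s-s_0)W_1$. We have
$$
U=\dot\sigma\xi+Y,\qquad Y=e^{-\sigma\operatorname{ad}_\xi}W. \tag{8}
$$
Substitute (8) into (3). The terms in $\ddot\sigma$ and $\dot\sigma^2$ vanish because $\xi$ is decoupling, leaving
$$
\alpha e^{\sigma A}\dot W+\dot\sigma(\beta Y+d)=\bigl(\operatorname{ad}_Y^*\mathbb IY-\Delta Y+G(R)\bigr)\big|_{\mathcal N}.
$$
The right side does not depend on $\dot s$. The coefficient of $\dot s$ on the left therefore vanishes:
$$
\alpha e^{\sigma A}W_1+\theta(\beta Y+d)=0 .
$$
Now vary only $s$, and regard $\mu=s-s_0$ as a function of $\sigma$. The vectors $W_0$ and $W_1$ stay constant and $\mu'=1/\theta$, so we obtain (7).

At the base point, $W_0\equiv U$ modulo $\xi$. The base point was arbitrary and $U$ is a submersion, so the admissible set contains an open set. ∎

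Equation (7) makes no reference to the order of the parametrisation. With three actuators, it imposes three equations on the single function $\mu$.

Call a decoupling twist *nondegenerate* if it is a proper screw and the following conditions hold.

- **(N1)** For every integer $j\ge1$, $\ker\alpha\cap\ker(\beta-j\alpha A)=0$.
- **(N2)** The vectors $\alpha t_+$ and $\beta t_+$ are linearly independent over $\mathbb C$.
- **(N3)** The vectors $\beta t_0$ and $\beta t_+$ are linearly independent over $\mathbb C$.

These conditions are unchanged by rescaling $\xi$, and they do not involve $\Delta$ or $G$.

**Lemma 6.2.** *The admissible set of a nondegenerate twist lies in a union of two affine hyperplanes.*

*Proof.* Rescale so that $|\xi_\omega|=1$, and suppose that (7) holds.

If $W_1\in\mathbb Rt_0$, evaluation at $\sigma=0$ gives $\beta W_0+d\in\mathbb R\alpha t_0$. By (N3), $\beta$ has rank at least two. This confines $W_0$ to a fixed affine hyperplane.

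Suppose from now on that $W_1\notin\mathbb Rt_0$. The functions $\sigma$ and $\zeta=e^{i\sigma}$ are algebraically independent. Hence $\mathcal R=\mathbb C[\sigma,\zeta,\zeta^{-1}]$ is a unique factorisation domain, and it is closed under differentiation. The matrices $e^{\pm\sigma A}$ have entries in $\mathcal R$, with degrees in $\zeta$ between $-1$ and $1$. Write (7) as
$$
\mu'\mathbf a+\mu\mathbf b+\mathbf c=0, \tag{9}
$$
where
$$
V=e^{\sigma A}W_1,\qquad \mathbf a=\alpha V,\qquad\mathbf b=\beta V,\qquad\mathbf c=\beta e^{\sigma A}W_0+d .
$$

*Step 1: $\mu$ lies in the fraction field of $\mathcal R$.* Order monomials first by their degree in $\zeta$ and then by their degree in $\sigma$. The real vector $W_1$ has a nonzero component in the Jordan block of the eigenvalue $i$. The leading coefficient of $V$ is therefore a nonzero multiple of $t_+$. By (N2), some $2\times2$ minor of $(\mathbf a,\mathbf b)$ is nonzero. Cramer's rule expresses $\mu$ as a quotient of elements of $\mathcal R$. By analytic continuation, (9) holds in the fraction field.

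*Step 2: $\mu$ lies in $\mathcal R$.* Suppose that an irreducible element $q$ occurs to order $j\ge1$ in the reduced denominator of $\mu$.

First, $q$ does not divide $q'$. Indeed, differentiation does not increase the degree in $\sigma$, $\zeta$ or $\zeta^{-1}$. Thus $q'=hq$ would force $h$ to be constant. Then $q$ would be a multiple of $e^{h\sigma}$, hence of a power of $\zeta$, and so would be a unit.

Work in the localisation of $\mathcal R$ at $(q)$, and write $\mu=uq^{-j}$ with $u$ a unit. Equation (9) becomes
$$
(-jq'+qu'/u)\,\mathbf a+q\mathbf b+q^{j+1}\mathbf c/u=0 .
$$
It follows that $\mathbf a=q\mathbf a_1$ for some $\mathbf a_1$. Dividing by $q$ and reducing modulo $q$ gives
$$
\mathbf b\equiv jq'\mathbf a_1\equiv j\mathbf a'=j\alpha AV .
$$
Thus $\alpha V\equiv0$ and $(\beta-j\alpha A)V\equiv0$. By (N1), the constant matrix formed by stacking $\alpha$ and $\beta-j\alpha A$ has a left inverse, so $V\equiv0$. Then $q$ divides the nonzero constant vector $W_1=e^{-\sigma A}V$, which is impossible.

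*Step 3: $\mu$ is a polynomial in $\sigma$.* Suppose that its highest degree in $\zeta$ is $n\ge1$. The leading coefficient of $\mu'\mathbf a+\mu\mathbf b$ is then a nonzero multiple of $in\,\alpha t_++\beta t_+$, which is nonzero by (N2). It occurs in degree $n+1\ge2$ in $\zeta$, so $\mathbf c$ cannot cancel it. Hence no positive power of $\zeta$ occurs in $\mu$. Since $\mu$ is real for real $\sigma$, no negative power occurs either.

*Step 4.* Let $c_0t_0$ and $c_1t_0$ be the components of $W_0$ and $W_1$ in $\ker A$, with respect to the spectral decomposition of $A$. The part of (9) of degree zero in $\zeta$ is
$$
c_1(\mu'\,\alpha t_0+\mu\,\beta t_0)+c_0\,\beta t_0+d=0 .
$$
The polynomial $\mu$ is not constant, and $\beta t_0\ne0$ by (N3). The highest power of $\sigma$ therefore gives $c_1=0$. Hence $c_0\beta t_0+d=0$, which confines $W_0$ to a second fixed affine hyperplane. ∎

It remains to verify nondegeneracy. This can be done without classifying the layouts.

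**Lemma 6.3.** *Let $\mathcal B$ have dimension $m\le3$ and contain a wrench with nonzero force. For almost every $\mathbb I$, the decoupling twists lie on finitely many lines, and all of them are nondegenerate.*

*Proof.* Put $S=\mathbb I^{-1}$. Let $\rho\ge1$ be the dimension of the space of force components of wrenches in $\mathcal B$.

*Step 1: a dimension count.* For nonzero $P=(\pi,p)\in\mathcal B$, define
$$
\Omega_P(W,\eta)=\langle P,[W,\eta]\rangle,\qquad\mathcal E_P=\{\xi:\Omega_P(\xi,\mathcal N)=0\}.
$$
The decoupling lines for a given $S$ correspond to the fibre over $S$ of the semialgebraic set
$$
\mathcal Z=\{([P],S):SP\in\mathcal E_P\},
$$
where $[P]$ ranges over the projective space of $\mathcal B$. The fibre of $\mathcal Z$ over $[P]$ is empty or has dimension $21-r(P)$. Here
$$
r(P)=6-m-\dim\{\eta\in\mathcal N:\operatorname{ad}^*_\eta P=0\}
$$
is the rank of $\Omega_P$ on $\mathbb R^6\times\mathcal N$. By (1), there are two cases.

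(a) If $p\ne0$, the solutions of $\operatorname{ad}_\eta^*P=0$ are spanned by $(p,\pi)$ and $(0,p)$. The second is not in $\mathcal N$, so $r(P)\ge5-m$. This part of $\mathcal Z$ has dimension at most $(m-1)+21-(5-m)=15+2m$.

(b) If $p=0$, a solution $\eta\in\mathcal N$ has $\eta_\omega$ both parallel and perpendicular to $\pi$. The solutions are thus the translations in $\mathcal N$, which form a space of dimension $3-\rho$. Hence $r(P)=3-m+\rho$. Such points $[P]$ form a set of dimension $m-\rho-1$, so this part of $\mathcal Z$ has dimension at most $17+2(m-\rho)$.

It follows that $\dim\mathcal Z\le21$, so almost every $S$ has a finite fibre. Subsets of $\mathcal Z$ of dimension at most 20 project to null sets. We may therefore assume that $m=3$, and that $\rho=1$ in case (b).

Nondegeneracy consists of countably many semialgebraic requirements. It suffices to show that each one fails only in positive codimension within each nonempty fibre over $[P]$.

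*Step 2: coordinates on a fibre.* Fix $P$. A point of the fibre is specified by two independent data:

- the twist $\xi=SP\in\mathcal E_P$, subject to $\langle P,\xi\rangle>0$;
- the restriction $g$ of $\mathbb I$ to the hyperplane $\ker P$, which is an arbitrary inner product.

Indeed, $\ker P$ is the $\mathbb I$-orthogonal complement of $\xi$. Identify $\mathfrak m$ with $\ker P$, which contains $\mathcal N$. For $\eta\in\mathcal N$,
$$
(\alpha W)(\eta)=g(W,\eta),\qquad(\beta W)(\eta)=g(AW,\eta)+g(W,A\eta)-\Omega_P(W,\eta). \tag{10}
$$

The space $\mathcal E_P$ contains $(p,\pi+hp)$ for every $h$ in case (a), and contains $(\pi,\pi)$ in case (b). Thus $\xi$ is a proper screw outside a proper algebraic subset of $\mathcal E_P$.

In case (b), we make one more restriction. Let $b$ span the force components of $\mathcal B$. Then $\mathcal N$ is spanned by the translations perpendicular to $b$ and one twist with angular part $n\ne0$, where $n\perp\pi$. The condition $\xi\in\mathcal E_P$ says that $\xi_\omega$ lies in the plane spanned by $\pi$ and $n$. Discarding proper subspaces, we may assume that $\xi_\omega$ is parallel to neither $b$ nor $n$. By (1), the subspace $\mathcal N+[\xi,\mathcal N]$ of $\ker P$ then contains all translations, and its angular parts span a plane. Hence
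$$
\mathcal N+A\mathcal N=\mathfrak m\qquad\text{in case (b)}. \tag{11}
$$

Fix such a $\xi$. Each remaining requirement says that a matrix with entries polynomial in $g$ has full column rank. It is enough to satisfy each requirement separately with one symmetric form $g$, which may be complex.

*Step 3: condition (N1) for a given $j$.* Choose a plane $\mathcal V$ complementary to $\mathcal N$ in $\mathfrak m$. Take an inner product $g=g_{\mathcal N}\oplus g_{\mathcal V}$. Then $\ker\alpha=\mathcal V$, and for $W\in\mathcal V$,
$$
\bigl((\beta-j\alpha A)W\bigr)(\eta)=(1-j)\,g(AW,\eta)+g(W,A\eta)-\Omega_P(W,\eta). \tag{12}
$$

In case (a), the last term defines a map $\mathfrak m\to\mathcal N^*$ of rank $r(P)\ge2$. Choose $\mathcal V$ to meet its kernel trivially. Then (12) is injective in $W$ when $g$ is small.

In case (b), the middle term is injective in $W$ by (11). It is linear in $g_{\mathcal V}$, and the other two terms do not involve $g_{\mathcal V}$. Thus (12) is injective after $g_{\mathcal V}$ is multiplied by a large constant.

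*Step 4: conditions (N2) and (N3).* By scaling $g$ up, it suffices to verify them with $\Omega_P$ omitted from (10). Put $\ell_0=g(t_0,\cdot)$, $\ell_+=g(t_+,\cdot)$ and $\nu=i|\xi_\omega|$. The vectors in question become
$$
\alpha t_+=\ell_+|_{\mathcal N},\qquad\beta t_+=\ell_+(A+\nu)|_{\mathcal N},\qquad\beta t_0=\ell_0A|_{\mathcal N}.
$$
Any two complex covectors with $\ell_0(t_+)=\ell_+(t_0)$ arise from a symmetric form $g$.

For (N2), choose $\eta\in\mathcal N\setminus\mathbb Rt_0$. Then $\eta$ and $A\eta$ are independent, since $\mathbb Rt_0$ is the only real eigenline of $A$. Choose $\tilde\eta\in\mathcal N$ outside their span. A covector with $\ell_+(\eta)=0$ and $\ell_+(A\eta)=\ell_+(\tilde\eta)=1$ gives (N2).

For (N3), the maps $A$ and $A+\nu$ have one-dimensional kernels, so each has rank at least two on the complexification of $\mathcal N$. A generic pair $(\ell_0,\ell_+)$ therefore makes $\beta t_0$ and $\beta t_+$ independent, and has $\ell_0(t_+)\ne0$ and $\ell_+(t_0)\ne0$. Rescaling $\ell_0$ makes these two numbers equal and preserves the independence. ∎

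**Theorem 6.4.** *Let $\mathcal B$ be any layout of dimension at most three that contains a wrench with nonzero force. There is a null set of inertias, depending only on $\mathcal B$, outside which (2) has no parametrisation for any $\Delta$ and $G$. For these inertias, the submersible has no flat output of any order on any nonempty open set.*

*Proof.* Take $\mathbb I$ as in Lemma 6.3. By Lemma 6.1, a parametrisation would give a decoupling twist whose admissible set has nonempty interior. This contradicts Lemma 6.2. ∎

**Corollary 6.5.** *For the ideal model, the least dimension of a layout that is flat somewhere for a set of inertias of positive measure is four.*

*Proof.* By Theorems 4.1 and 6.4, only layouts of pure torques remain. For these, $Rp$ is conserved. A function of finitely many derivatives of $y$ with zero total derivative is locally constant. The states reached by a parametrisation would thus lie in countably many level sets of $Rp$, and these form a null set. ∎

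The placement of the four actuators also matters.

**Proposition 6.6.** *For almost every four-dimensional layout, there is a nonempty open set of inertias for which (2) has no parametrisation.*

*Proof.* Write $\mathcal N=\operatorname{span}(\eta,\tilde\eta)$ and $T=\operatorname{ad}_\eta^*$. By §2, $\operatorname{ad}_\eta$ has a cyclic vector on $\mathbb R^6/\mathbb R\eta$ when $\eta$ is a proper screw. For almost every pair, $\tilde\eta$ is such a vector. By duality, $\mathcal B$ then contains no nonzero $T$-invariant subspace.

This is an observability condition on the blocks of $T|_{\mathcal B}$. By pole placement, there is a projection $\Pi$ onto $\mathcal B$ with $\Pi T|_{\mathcal B}$ Hurwitz. Choose the inner product $S=\mathbb I^{-1}$ so that $\ker\Pi$ is orthogonal to $\mathcal B$ and $S|_{\mathcal B}$ is a strict Lyapunov form for $\Pi T|_{\mathcal B}$. Then
$$
\langle P,[\eta,SP]\rangle=\langle TP,SP\rangle<0\qquad\text{for all nonzero }P\in\mathcal B .
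$$
This inequality is open in $S$ and excludes decoupling twists. Lemma 6.1 completes the proof. ∎

## 7 Example

Diagonal inertias form a null set, so Theorem 6.4 does not cover them. We treat directly the torpedo actuated in surge, pitch and yaw, whose unactuated velocities are $\omega_1$, $v_2$ and $v_3$. Let
$$
\mathbb I=\operatorname{diag}(J_1,J_2,J_3,m_1,m_2,m_3),\qquad\kappa=\frac{J_2-J_3}{J_1},\qquad\gamma_j=\frac{m_1}{m_j}.
$$

**Theorem 7.1.** *Suppose that $m_1,m_2,m_3$ are distinct, that $\kappa\notin\{0,1,-1,\gamma_2,-\gamma_3\}$, and that $\Delta$ is diagonal. Then, for any $G$, the torpedo has no parametrisation.*

*Proof.* Equation (3) reads
$$
\begin{aligned}
J_1\dot\omega_1&=(J_2-J_3)\omega_2\omega_3+(m_2-m_3)v_2v_3-\Delta_{11}\omega_1+G_1(R),\\
m_2\dot v_2&=m_3v_3\omega_1-m_1v_1\omega_3-\Delta_{55}v_2+G_5(R),\\
m_3\dot v_3&=m_1v_1\omega_2-m_2v_2\omega_1-\Delta_{66}v_3+G_6(R).
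\end{aligned} \tag{13}
$$
Since $\kappa\ne0$, the decoupling lines are pure surge, pure pitch and pure yaw. For each of them $d=0$.

Suppose that a parametrisation exists. Use the box from the proof of Lemma 6.1, shrunk so that no component of $U$ vanishes. Vary $s$ from any base point. By (8), the components of $U$ other than the one along $\xi$ are those of $e^{\sigma A}(W_0+\mu W_1)$.

*Surge.* Write $W_1=(\hat\omega,\hat v)$, so that $\omega'=\mu'\hat\omega$. Equation (7) becomes
$$
\hat\omega_1=0,\qquad\mu'(\hat v_2+\sigma\hat\omega_3)=-(1+\gamma_2)\omega_3,\qquad\mu'(\hat v_3-\sigma\hat\omega_2)=(1+\gamma_3)\omega_2 .
$$
Equivalently, $\omega_1'=0$, $v_2'=-\gamma_2\omega_3$ and $v_3'=\gamma_3\omega_2$. In particular, $\hat v_2$ and $\hat v_3$ are nonzero. Differentiation gives
$$
\frac{\mu''}{\mu'}=-\frac{(2+\gamma_2)\hat\omega_3}{\hat v_2+\sigma\hat\omega_3}=\frac{(2+\gamma_3)\hat\omega_2}{\hat v_3-\sigma\hat\omega_2}.
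$$
If these rational functions were nonzero, their residues would be $-(2+\gamma_2)$ and $-(2+\gamma_3)$, which differ. Hence $\hat\omega=0$ and $\mu''=0$.

This holds at every base point. Thus $R$ and $\omega$ are independent of $s$ and its derivatives, while $\dot\omega$ and $\sigma$ are affine in $s$. Both $v_2$ and $v_3$ are affine in $s$ with nonzero slope. The first equation of (13) therefore has an uncancelled term in $s^2$, a contradiction.

*Pitch.* Let $a_1(\sigma)$ and $a_2(\sigma)$ be the $v_3$ and $\omega_1$ components of $e^{\sigma A}W_1$. The heave and roll components of (7) are
$$
\mu'a_i-n_i\,\mu a_i'=h_i\quad(i=1,2),\qquad n_1=\gamma_3-1,\quad n_2=-1-\kappa .
$$
Here the $a_i$ and $h_i$ are real combinations of $\cos\sigma$ and $\sin\sigma$, with $h_1(0)=n_1v_1$ and $h_2(0)=-n_2\omega_3$. By hypothesis, $n_1$ and $n_2$ are distinct and nonzero. Hence neither $a_i$ vanishes identically, and all their zeros are simple.

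The determinant $n_1a_1'a_2-n_2a_1a_2'$ has a nonzero coefficient of $\zeta^2$, where $\zeta=e^{i\sigma}$. By Cramer's rule, $\mu$ is a rational function of $\zeta$. A pole of order $j$ at a finite $\sigma$ would have to be a zero of both $a_i$, and would force $n_1=n_2=-j$. So $\mu$ is a real trigonometric polynomial, of some degree $n\ge1$. The coefficients of $\zeta^{n+1}$ then give $n_1=n_2=n$, a contradiction.

*Yaw.* A quarter turn of the body axes about the surge axis reduces this case to pitch, with $(\kappa,\gamma_3)$ replaced by $(-\kappa,\gamma_2)$. ∎

By Theorem 4.1, adding a roll torque makes each of these vehicles flat on the set $\delta\neq0$.

## 8 Discussion

Added mass leaves a cascade design available, but the free variables in that design are the attitude and the scalar $z$. The cost is the singular set $\delta=0$, which includes every motion at constant attitude. We do not claim flatness there. The control of §5 also uses the model to assign the angular acceleration, so it does not share the passivity of the design of Hampsey et al. (2026).

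In Theorem 6.4, the layout is fixed before the inertia is chosen. The theorem leaves open whether three actuators can be tuned to one exactly known inertia. It shows that any such tuning would be destroyed by almost every error in the added mass. We have not treated quadratic drag or layouts of pure torques outside the ideal model, and we have not classified all flat layouts with four or five actuators.

The proof of Lemma 6.1 uses no special property of $\mathbf{SE}(3)$. It gives a necessary condition for flatness, independent of the order, for any left-invariant mechanical system on a Lie group with finitely many decoupling lines.

## 9 Conclusion

We have determined the least number of fixed actuators that makes a submersible in an ideal fluid flat for a set of inertias of positive measure. Three torques and one thrust give an explicit flat output for every inertia, on an open dense set of jets. Each layout with fewer actuators has no flat output of any order for almost every inertia. The lower bound follows from a second condition on the highest derivative in a parametrisation, and that condition also decides explicit examples that pass the ruled manifold test.
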